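# Generic bounds on the cost of making a neural network Lipschitz or convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Lipschitz and convexity constraints do not bring the curse of dimensionality back to neural network approximation. Let $g$ be any ReLU network within $\varepsilon$ of a function on $[0,1]^d$ that is $1$-Lipschitz for the $\ell^p$ norm. We construct a $(1+\delta)$-Lipschitz ReLU network with error $O(\varepsilon+d^{\max\{1/2,1/p\}}\varepsilon/\delta)$ that is larger than $g$ by a factor polynomial in $d$, $1/\delta$ and $\log(1/\varepsilon)$. For $p\in\{1,2,\infty\}$ we prove, under cryptographic assumptions, that no construction of polynomial size can achieve a smaller power of $d$. For convex targets we construct exactly convex ReLU networks at polynomial cost. Hence, whenever unconstrained networks approximate a family of $1$-Lipschitz functions efficiently, so do networks that exactly preserve the Lipschitz bound, convexity or monotonicity.

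## 1 Introduction

Many applications need a neural network that shares a structural property of the function it approximates. Lipschitz bounds underlie robustness guarantees [1, 2] and Wasserstein critics [3]. Convexity makes it possible to minimize a learned cost [4], and invertibility is needed for flow-based generative models [5]. A small uniform error implies none of these properties. A deep network can be very close to a $1$-Lipschitz convex function and still have slopes that are exponential in its size.

Constrained networks are known to be *universal*; see [1, 6, 7, 8] for Lipschitz networks and [9, 10] for convex ones. In high dimension one also needs them to be *efficient*. The general constructions with size estimates, such as [10, 11], discretize the whole domain. Their size is exponential in the dimension $d$ even if the target has a small unconstrained approximation. This leaves a basic question, which to our knowledge has remained open:

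> If a Lipschitz or convex function is close to a small network, is it also close to a small network that is itself Lipschitz or convex?

Our starting point is an idea that De Ryck and Mishra [12] developed for physics-informed learning. Finite differences of a network with accurate *values* give accurate *Taylor polynomials*, and these can be patched into a network with accurate *derivatives*. Two obstacles prevent a direct use of this idea. First, patching takes separate copies of the network for every cell, which is affordable for the time variable but not in $d$ dimensions. Second, the spatial estimates of [12] need a smooth target and bounds on high derivatives of the given network. We have neither.

We remove both obstacles in Section 3. The Taylor polynomials are those of a mollification of the given network. They are computed at rounded inputs, so the slopes of that network never enter, and $d+1$ subnetworks serve all cells. The pieces are joined by a maximum, which preserves both gradient bounds and convexity. This answers the question affirmatively. The Lipschitz construction multiplies the error by about $d^{\max\{1/2,1/p\}}$, and Section 3.4 shows, under cryptographic assumptions, that this exponent is optimal. Section 4 gives applications. Complete proofs are in the supplementary material (**SM**).

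## 2 Preliminaries

### 2.1 Setting

Let $D=[0,1]^d$, $p\in[1,\infty]$ and
$$\gamma=\max\{1/2,\,1/p\}.$$
Unless stated otherwise, $\mathbb R^d$ and $\mathbb R^k$ carry the $\ell^p$ norm, matrices carry the induced operator norm, and errors are uniform errors on $D$. We write $\nabla f$ for the Jacobian of $f$ and $t_+=\max\{t,0\}$. In the upper bounds, $C$ denotes an absolute constant and $\mathrm{poly}$ a fixed polynomial.

### 2.2 Networks and mollification

**Neural networks.** A *network* is a finite sequence of neurons, each of which applies $t\mapsto t_+$ to an affine function of the inputs and of earlier neurons. The outputs are affine functions of the inputs and neurons. All weights and biases lie in $[-2,2]$. The *size* counts inputs, outputs, neurons and nonzero weights.

A weight of magnitude $W>2$ can be realized by $O(\log W)$ doublings, and skip connections can be removed at polynomial cost. Polynomial size therefore has its usual meaning, with weights at most exponentially large.

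**Mollification.** Let $\phi$ be the probability density on $\mathbb R$ proportional to $(1-t^2)_+^4$, and let $\varphi(z)=\prod_{i=1}^d\phi(z_i)$. The first two directional derivatives of $\varphi$ have $L^1$ norms bounded independently of $d$ (**SM** Lemma A.1).

## 3 General results

The upper bounds are obtained along the following route.

$$
\boxed{\text{network } g}\xrightarrow{\ A\ }\boxed{g*\varphi\text{ on a lattice}}\xrightarrow{\ B\ }\boxed{\text{Taylor polynomials}}\xrightarrow{\ C\ }\boxed{\text{constrained network}}
$$

*Figure 1: A uses Monte Carlo sampling, B uses finite differences, and C takes a maximum over $d+1$ shifted grids.*

All we need from the given network is the following.

**Assumption 3.1.** The function $f:D\to\mathbb R^k$ is $1$-Lipschitz, $\varepsilon\in(0,1]$, and $g$ is a network with $\sup_D\|f-g\|_p\le\varepsilon$.

### 3.1 Estimates for mollified networks

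The function $g*\varphi$ is smooth, but it is not a network. A finite average of translates of $g$ is a network, but it retains the steep spikes that $g$ may have. The next theorem gives a network that also reproduces the derivatives of $g*\varphi$.

**Theorem 3.2.** *Let $R,\omega\ge1$ and $\tau\in(0,1]$. Let $g$ be a scalar network whose oscillation on $x+[-1,1]^d$ is at most $\omega$ for every $x\in[-1,R+1]^d$, and let $G=g*\varphi$.*

*(a) There is a network $H$ such that, on $[0,R]^d$,*
$$|H-G|\le\tau\qquad\text{and}\qquad\|\nabla H-\nabla G\|_{\ell^1}\le\tau\quad\text{a.e.}$$

*(b) If $\nabla^2G\succeq-I$ on $[-1,R+1]^d$, there is a network $H$ that is convex on $[0,R]^d$ and satisfies $\big|H(x)-G(x)-\|x\|_2^2\big|\le\tau$ there.*

*In both cases, $\mathrm{size}(H)\le\mathrm{poly}(d,\omega,1/\tau,\log R)\cdot\mathrm{size}(g)$.*

*Outline (proof in **SM** B.2).* For each of $d+1$ shifted grids, the network rounds $x$ to the center of its cell. It estimates a Taylor polynomial of $G$ there and subtracts a small penalty near the cell walls. Every $x$ is far from the walls of at least one grid, so the maximum over the grids is never attained where rounding is unreliable. In (b), the network also factors the estimated Hessian. This writes the local model as a sum of convex ridge functions whose directions depend on the cell.

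### 3.2 Estimates for Lipschitz networks

Mollification preserves every convex constraint on the Jacobian, so we treat all such constraints together.

**Theorem 3.3.** *Let Assumption 3.1 hold and let $\nabla f\in K$ a.e., where $K$ is a closed convex set of matrices of norm at most $1$. For every $\delta\in(0,d]$ there is a network $\widehat f$ with $\operatorname{dist}(\nabla\widehat f,K)\le\delta$ a.e. on $D$ and*
$$\sup_D\|\widehat f-f\|_p\le\Big(3+\frac{Cd^{\gamma}}{\delta}\Big)\varepsilon .$$
*In particular, $\widehat f$ is $(1+\delta)$-Lipschitz on $D$. Moreover,*
$$\mathrm{size}(\widehat f)\le\mathrm{poly}\big(d,k,1/\delta,\log(1/\varepsilon)\big)\cdot\mathrm{size}(g).$$

The proof (**SM** B.3) applies Theorem 3.2(a) at the smallest scale at which the mollified error $g-f$ is guaranteed to have slope at most $\delta/2$. The accuracy $\varepsilon$ enters the size only through the number of digits needed to locate a cell.

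### 3.3 Estimates for convex networks

A ReLU network is piecewise affine, so its convexity depends on the sign of every kink. It does not follow from closeness of gradients. Theorem 3.2(b) supplies the missing control (**SM** B.4).

**Theorem 3.4.** *Let Assumption 3.1 hold with $k=1$ and $p=2$, and let $f$ be convex. There is a network $\widehat f$, convex on $D$, with*
$$\sup_D|\widehat f-f|\le Cd^{2/3}\varepsilon^{1/3},\qquad \mathrm{size}(\widehat f)\le\mathrm{poly}(d,1/\varepsilon)\cdot\mathrm{size}(g).$$

### 3.4 Optimality of the dependence on the dimension

For $2\le\Lambda\le d^\gamma$, Theorem 3.3 gives a $\Lambda$-Lipschitz network with error $A\varepsilon$, where $\Lambda A=O(d^\gamma)$. We now show that the exponent $\gamma$ cannot be lowered by any construction, including one that inspects the weights of $g$ and has unlimited computing time.

Two sequences of distributions, indexed by $n$, are *indistinguishable* if every sequence of circuits of size polynomial in $n$ distinguishes them with advantage $n^{-\omega(1)}$.

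**Assumption 3.5.** The following polynomial-time algorithms exist.

1. An injective map $\mathsf{Gen}:\{0,1\}^n\to\{0,1\}^{2n}$ whose value at a uniform seed is indistinguishable from a uniform string.
2. A randomized *obfuscator*, which always maps a circuit to an equivalent circuit. Obfuscations of equivalent circuits of the same polynomial size are indistinguishable.
3. For every NP relation, a one-message proof system with a deterministic verifier. Honest proofs are always accepted, false statements have no accepted proof, and proofs of one statement made from two different witnesses are indistinguishable.

These are standard cryptographic primitives. The first follows from one-way permutations. See [13] for the second and [14, 15] for the third.

**Theorem 3.6.** *Let Assumption 3.5 hold. Let $p\in\{1,2,\infty\}$, $\alpha>0$, and let $\Lambda_d,A_d\ge1$ satisfy $\Lambda_dA_d\le d^{\gamma-\alpha}$. For all large $d$ there are a $1$-Lipschitz $f_d:D\to\mathbb R$ and $\varepsilon_d\ge2^{-d^{O(1)}}$ such that:*

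1. *a network of size $d^{O(1)}$ approximates $f_d$ with error at most $\varepsilon_d$;*
2. *networks that are $\Lambda_d$-Lipschitz on $D$ need size $d^{\omega(1)}$ to approximate $f_d$ with error at most $A_d\varepsilon_d$.*

*Outline (proof in **SM** B.5).* One input coordinate stores an obfuscated program for a bump of height $j\Delta$. Some programs have two nearby centers. Seen from one center the bump appears to have height $j\Delta$, and seen from the other, height $(j+1)\Delta$. A small network cannot distinguish these views from ordinary bumps, and a Lipschitz network takes nearly the same value at both centers. Its average output therefore rises by much less than $\Delta$ from one height to the next, and the deficit accumulates.

**Remark 3.7.** An unconditional proof of Theorem 3.6 would show $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Indeed, $f^*(x)=\min_{y\in D}\,(g(y)+\|x-y\|_p)$ is $1$-Lipschitz and within $\varepsilon$ of $f$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, binary search gives polynomial-size circuits for $f^*$ at accuracy $\varepsilon/(Cd)$. Then **SM** Lemma B.2 and Theorem 3.3 give a $2$-Lipschitz network of polynomial size within $2\varepsilon$ of $f$.

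## 4 Applications

### 4.1 Overcoming the curse of dimensionality under constraints

A class of networks approximates a family $(f_d)$ *efficiently* if it attains every error $\varepsilon\in(0,1]$ with size polynomial in $d$ and $1/\varepsilon$. Every such result for a Lipschitz family, however it was proved, now has constrained counterparts.

**Corollary 4.1.** *Suppose that networks approximate the $1$-Lipschitz functions $f_d:D\to\mathbb R^{k_d}$ efficiently. Then so does each of the following classes:*

1. *networks that are $1$-Lipschitz on all of $\mathbb R^d$;*
2. *networks that are convex on $D$, if the $f_d$ are scalar and convex;*
3. *networks that are coordinatewise nondecreasing on $D$, if the $f_d$ are scalar and coordinatewise nondecreasing;*
4. *networks that are $\mu_d/2$-strongly monotone on $D$, hence injective, if $p=2$, $k_d=d$ and $f_d$ is $\mu_d$-strongly monotone with $\mu_d\ge d^{-O(1)}$.*

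*Proof.* For 1, apply Theorem 3.3 with $\delta=\varepsilon/(2d)$ to a network with error $\varepsilon^2/(Cd^2)$. Let $\pi$ clip every coordinate to $[0,1]$. The network
$$\widehat f(0)+\frac{\widehat f\circ\pi-\widehat f(0)}{1+\delta}$$
is $1$-Lipschitz and differs from $\widehat f$ on $D$ by at most $\delta d$.

For 2, apply Theorem 3.4 to $f_d/\sqrt d$, which is $1$-Lipschitz for $\ell^2$.

For 3, use the same parameters as in 1, let $K$ consist of the nonnegative rows of norm at most $1$, and add $\delta\sum_ix_i$.

For 4, use $K=\{M:\|M\|\le1,\ M+M^\top\succeq2\mu_dI\}$, $\delta=\mu_d/2$ and a network with error $\varepsilon\mu_d/(Cd)$. ∎

### 4.2 Convex networks and input convex networks

A network is *input convex* [4] if all weights applied to the outputs of neurons are nonnegative. This architecture cannot replace the convex networks of Theorem 3.4.

**Corollary 4.2.** *Consider the largest eigenvalue $\lambda_{\max}$ on symmetric $n\times n$ matrices with entries in $[-1,1]$. Convex ReLU networks of size $\mathrm{poly}(n,1/\varepsilon)$ approximate it with error $\varepsilon$. Input convex ReLU networks need $\exp(\Omega(\sqrt n))$ neurons for error $1/(4n)$.*

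*Proof.* The function is convex, Lipschitz, and computable to any number of digits in polynomial time. After rescaling, **SM** Lemma B.2 and Theorem 3.4 give the first claim.

For the second, let $\mathcal C=\{X:\operatorname{tr}X=0,\ \lambda_{\max}(X)\le1/n\}$. This is $I/n$ minus the set of positive semidefinite matrices of trace one, and it lies in the cube. Fawzi [16] proved that if a polytope $P$ with $\frac12\mathcal C\subseteq P\subseteq\mathcal C$ is the projection of a polyhedron, then that polyhedron needs $\exp(\Omega(\sqrt n))$ inequalities.

Let $u$ be input convex with $S$ neurons and error at most $1/(4n)$. The traceless $X$ in the cube with $u(X)\le3/(4n)$ form such a polytope $P$. As in [4, 17], replace each neuron equation $z=a_+$ by $z\ge a$ and $z\ge0$. Since the relevant weights are nonnegative, this exhibits $P$ as the projection of a polyhedron with $2S+O(n^2)$ inequalities. ∎

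## 5 Related work and discussion

Hong and Kratsios [11] construct ReLU approximations that retain the regularity of the target, and Park and Kim [10] give rates for convex and related classes. These are worst-case results, with size exponential in $d$. The works [1, 7, 8] prove universality of architectures that are Lipschitz by construction. The closest result of polynomial size that we know is due to Vardi and Shamir [18]. For constant depth and $L^2$ error, they obtain networks whose Lipschitz constant is some polynomial in $d$. Theorem 3.3 allows any depth, controls the uniform error, and recovers the Lipschitz constant of the target up to $1+\delta$. The distinction between convex and input convex networks is studied in [19], and the connection with extension complexity is developed in [17].

Randomized smoothing [20] produces a Lipschitz expectation, but not a finite Lipschitz network. The local Lipschitz filters of [21] repair arbitrary functions with a number of queries exponential in $d$. Kornowski and Shamir [22] prove a $\sqrt d$ barrier for making gradients Lipschitz in an oracle model, and [23, 24] derive obstructions to robust classification from cryptography. Theorem 3.6 concerns the existence of a network and identifies the exponent. The same exponent governs random partitions of $\ell^p$ spaces [25].

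Besides the scheme of [12], we use several known devices. Covers by $d+1$ shifted grids come from dimension theory, and related interpolations of Boolean circuits appear in [26, 27]. Gluing by maxima goes back to Richberg [28]. The lower bound uses the codes of Parvaresh and Vardy [29] as analyzed in [30], the hidden triggers of Sahai and Waters [31], and the three-copy verification method of [32].

The results have limitations. The polynomials have high degree, and we make no claim about training. The constraints hold for the computed function and need not be visible from norms or signs of the weights. Theorem 3.6 is conditional and uses exponentially small $\varepsilon_d$. It matches Theorem 3.3 because the overhead there is polylogarithmic in $1/\varepsilon$. We do not determine the optimal loss when an overhead polynomial in $1/\varepsilon$ is allowed, nor the optimal loss for convex or exactly $1$-Lipschitz networks.

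# Supplementary material

## A Notation and preliminaries

### A.1 The mollifier

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that, for all $v\in\mathbb R^d$ and all multi-indices $|\beta|\le3$,*
$$\|\partial_v\varphi\|_{L^1}\le C_0\|v\|_2,\qquad\|\partial_v^2\varphi\|_{L^1}\le C_0\|v\|_2^2,\qquad\|\partial^\beta\varphi\|_{L^1}\le C_0 .$$

*Proof.* Let $Z\sim\varphi$. The variables $s_i=(\phi'/\phi)(Z_i)$ are independent and centered, with a finite variance $\iota$. At $Z$ we have
$$\frac{\partial_v\varphi}{\varphi}=\sum_iv_is_i,\qquad\frac{\partial_v^2\varphi}{\varphi}=\sum_iv_i^2\frac{\phi''}{\phi}(Z_i)+\sum_{i\ne l}v_iv_ls_is_l .$$
By Cauchy–Schwarz, the expected absolute values are at most $\sqrt\iota\,\|v\|_2$ and $(\|\phi''\|_{L^1}+\sqrt2\,\iota)\|v\|_2^2$. In $\partial^\beta\varphi$, at most three factors are differentiated. ∎

### A.2 Elementary networks

We use the following standard constructions. "Digits" means binary digits together with a sign bit.

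**(N1)** Maxima and minima of $n$ numbers have size $O(n)$. A continuous piecewise linear function of one variable with $n$ pieces and coefficients bounded by $W\ge2$ has size $O(n\log W)$.

**(N2)** A Boolean circuit of size $S$ is simulated on binary inputs by a network of size $O(S)$. For $\beta\in\{0,1\}$ and $|t|\le1$,
$$\beta t=(t+\beta-1)_+-(-t+\beta-1)_+ .$$
Hence $t$ can be multiplied *exactly* by a number given by $n$ digits, with size $\mathrm{poly}(n)$.

**(N3)** The function $\operatorname{dist}(t,\mathbb Z)$ on $[0,2^n]$ has size $\mathrm{poly}(n)$. Fold by $t\mapsto|t-2^i|$ for $i=n-1,\dots,0$, and finish with $\min\{t,1-t\}$.

The digits of $\lfloor t\rfloor$ can be computed with size $\mathrm{poly}(n,\log(1/\zeta))$ for all $t\in[0,2^n)$ whose fractional part is at most $1-\zeta$. The leading digit is $1+(t-2^{n-1})/\zeta$ clipped to $[0,1]$. Subtract its contribution and repeat.

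**(N4)** Let $V\subset[-W,W]$ be finite, with $W\in\mathbb N$, and let $\eta\le1$ be a power of two. A network of size $\mathrm{poly}(\log(2W|V|/\eta))$ maps every $v\in V$ to the digits of a number within $\eta$ of $v$.

To see this, apply (N3) to $(v+W)/\eta+s$ with $\zeta=1/(2|V|)$. Each $v$ excludes a set of shifts $s\in[0,1)$ of measure $\zeta$, so some shift works for all $v$.

**(N5)** A network of size $S$ can be evaluated on $n$-digit inputs to accuracy $2^{-n}$ by a Boolean circuit of size $\mathrm{poly}(S,n)$. All intermediate values, and their sensitivities to the weights, are at most $2^{\mathrm{poly}(S,n)}$. It therefore suffices to round the weights.

## B Additional material for Section 3

### B.1 Auxiliary results

For $h\in(0,1]$ and $R\ge1$, set
$$b=\frac h{2(d+1)},\qquad\Gamma=2b\mathbb Z^d\cap[-h,R+h]^d,\qquad\chi(t)=\frac4{b^2}\Big(|t|-\frac h2+b\Big)_+^2 .$$
The *cell* of $c\in\Gamma$ is $\{x\in[0,R]^d:\|x-c\|_\infty\le h/2\}$.

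The penalty $\chi$ vanishes for $|t|\le h/2-b$ and is at least $1$ for $|t|\ge h/2-b/2$. On $[-h/2,h/2]$ it is $C^1$, with $|\chi'|\le8/b$ and $0\le\chi''\le8/b^2$ a.e. Let $\widehat\chi$ be a piecewise linear interpolant on this interval with $O(d)$ pieces and error at most $1/(6d)$. Its slopes are also bounded by $8/b$.

**Lemma B.1 (Gluing).** *Let $G:[0,R]^d\to\mathbb R$ be bounded, $\kappa>0$ and $W=\sup|G|+\kappa+1$. Suppose that a network of size $S$ maps the digits of $c/(2b)$ and the vector $x-c$ to a value $P_c(x)$ with*
$$\Big|P_c(x)-G(x)+3\kappa\sum_{i=1}^d\chi(x_i-c_i)\Big|\le\kappa\tag{B.1}$$
*for all $c\in\Gamma$ and all $x$ in the cell of $c$.*

*Then there is a network $H$ of size $O(dS)+\mathrm{poly}(d,\log(RW/h))$ with $|H-G|\le\kappa$ on $[0,R]^d$. Every point has a relative neighborhood on which $H$ is the maximum of a fixed finite set of functions $P_c$, and this neighborhood lies in all their cells.*

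*Proof.* **Step 1: construction.** For $j=0,\dots,d$, put
$$t_{ji}=\frac{x_i}h-\frac j{d+1}+\frac12,\qquad c_j(x)_i=h\Big(\lfloor t_{ji}\rfloor+\frac j{d+1}\Big),\qquad w_j(x)=h\min_i\operatorname{dist}(t_{ji},\mathbb Z).$$
Then $c_j(x)\in\Gamma$ and $w_j(x)=h/2-\|x-c_j(x)\|_\infty$.

By (N1) and (N3), applied to $t_{ji}+1\ge0$, the function $w_j$ is a network. By (N2) and (N3), there is a network $Y_j$ that equals $P_{c_j(x)}(x)$ whenever $w_j(x)\ge b/4$. Define
$$H_j=\min\Big\{Y_j,\ -W+\frac{8W}b\Big(w_j-\frac b4\Big)_+\Big\},\qquad H=\max_jH_j .$$
This network has the stated size.

**Step 2: error estimate.** There are three cases.

- If $w_j\le b/4$, then $H_j\le-W<G-\kappa$.
- If $b/4\le w_j\le b/2$, the sum in (B.1) is at least $1$. Thus $H_j\le P_{c_j}\le G-2\kappa$.
- If $w_j>b/2$, the second argument of the minimum exceeds $W$. Thus $H_j=P_{c_j}\le G+\kappa$.

For fixed $i$, the numbers $t_{0i},\dots,t_{di}$ are spaced by $1/(d+1)$ modulo one. At most one of them is at distance less than $b/h$ from $\mathbb Z$. There are $d$ coordinates and $d+1$ grids, so some $j$ has $w_j(x)\ge b$. For this $j$ the penalty vanishes and $H_j(x)\ge G(x)-\kappa$. Hence $|H-G|\le\kappa$.

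The branches with $w_j(x)\le b/2$ are strictly below $H$ at $x$, and by continuity also near $x$. For the other branches, $w_j>b/2$ and $c_j$ is constant near $x$. This proves the last claim. ∎

**Lemma B.2 (From circuits to networks).** *Let $R\in\mathbb N$, let $\nu\le1$ be a power of two, and let $d\nu\le\eta\le R$. Let $F:[0,R]^d\to\mathbb R$ be $1$-Lipschitz. Suppose that a Boolean circuit of size $S$ computes $F$ within $\eta$ on $\nu\mathbb Z^d\cap[0,R]^d$. Then a network of size $\mathrm{poly}(d,S,\log(R/\nu))$ approximates $F$ within $4\eta$ on $[0,R]^d$.*

*Proof.* Take $h=\nu$ and $\kappa=4\eta$. Given $c\in\Gamma$, clip it to $[0,R]^d$, round it to the nearest grid point, and let $a_0$ be the output of the circuit there. On the cell of $c$,
$$|a_0-F|\le\eta+d\nu\le\kappa/2 .$$
Thus $P_c(x)=a_0-3\kappa\sum_i\widehat\chi(x_i-c_i)$ satisfies (B.1) for $G=F$, and Lemma B.1 applies. ∎

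### B.2 Proof of Theorem 3.2

We may assume $g(0)=0$, since this constant can be removed and restored using copies of $g$. Then $|g|\le\omega(R+3)$ on $[-2,R+2]^d$. For $1\le|\beta|\le3$,
$$\partial^\beta G(x)=\int\big(g(x-z)-g(x)\big)\,\partial^\beta\varphi(z)\,dz .$$
So $L=C_0\omega+2$ bounds the second and third partial derivatives of both $G$ and $G+\|x\|_2^2$ on $[-1,R+1]^d$.

Let $h$ be the largest power of two not exceeding $\tau/(C_1Ld^5)$, where $C_1$ is a sufficiently large absolute constant. The other constants in this proof do not depend on $C_1$.

**Step 1: values and finite differences.** Let $\Gamma'=2b\mathbb Z^d\cap[-1,R+1]^d$. Draw $n=\lceil\omega^2h^{-6}\log(2|\Gamma'|)\rceil$ independent samples $Z_l\sim\varphi$. By Hoeffding's inequality,
$$\mathbb P\Big(\max_{x\in\Gamma'}\Big|\frac1n\sum_{l=1}^ng(x-Z_l)-G(x)\Big|>h^3\Big)\le2|\Gamma'|\,e^{-2nh^6/\omega^2}<1 .$$
Fix samples outside this event. By (N4), a network maps the digits of $x/(2b)$, for every $x\in\Gamma'$, to the digits of a number $E(x)$ with $|E(x)-G(x)|\le2h^3$.

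For $c\in\Gamma$, define
$$a_0=E(c),\qquad a_i=\frac{E(c+he_i)-E(c-he_i)}{2h},$$
$$Q_{il}=\frac{E(c+he_i+he_l)-E(c+he_i)-E(c+he_l)+E(c)}{h^2}.$$
All arguments lie in $\Gamma'$, and the digits of these numbers are available by (N2). Taylor's theorem gives
$$|a_0-G(c)|=O(h^3),\qquad|a_i-\partial_iG(c)|=O(Lh^2),\qquad|Q_{il}-\partial_i\partial_lG(c)|=O(Lh).\tag{B.2}$$
Write $a=(a_1,\dots,a_d)$ and $y=x-c$.

**Step 2: construction and error estimate for (a).** On the cell of $c$, (B.2) yields
$$|a_i-\partial_iG(x)|=O(Ldh),\qquad|a_0+a\cdot y-G(x)|\le\kappa/2,\qquad\text{where }\kappa=CLd^2h^2 .$$
The function
$$P_c(x)=a_0+a\cdot y-3\kappa\sum_i\widehat\chi(y_i)$$
is computed exactly using (N1) and (N2), and it satisfies (B.1). Almost everywhere on the cell,
$$\|\nabla P_c-\nabla G\|_{\ell^1}\le O(Ld^2h)+\frac{24d\kappa}b=O(Ld^4h)\le\tau .$$
Lemma B.1 gives a network $H$ with $|H-G|\le\kappa\le\tau$. Locally, $H$ is a finite maximum of piecewise affine functions $P_c$. Its gradient therefore equals one of theirs almost everywhere, which proves (a).

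**Step 3: construction and error estimate for (b).** Replace $G$ by $G+\|x\|_2^2$, so that $\nabla^2G\succeq I$. A Boolean circuit adds the quadratic term to $E$ with error at most $h^3$, and (B.2) remains valid.

Since $\|Q-\nabla^2G(c)\|_{2\to2}=O(Ldh)$, the symmetric matrix $Q-I/2$ is positive definite. Exact Gaussian elimination, followed by approximate square roots of the pivots and rounding, produces in polynomial time a dyadic matrix $B$ with
$$\|B^\top B-(Q-I/2)\|_{2\to2}\le h .$$
By (N2), a network computes the digits of $B$ and then the exact product $By$. On the cell, $\|By\|_2^2=O(Ld^2h^2)\le1$, and by (B.2),
$$\Big|a_0+a\cdot y+\tfrac12\|By\|_2^2+\tfrac14\|y\|_2^2-G(x)\Big|\le\kappa/2,\qquad\text{where now }\kappa=CLd^3h^3 .$$

We have $24\kappa/b^2=O(Ld^5h)\le1/2$. Hence $t^2/4-3\kappa\chi(t)$ is convex on $[-h/2,h/2]$, with second derivative at most $1/2$. Let $\sigma_2$ be its piecewise linear interpolant with mesh $h^2$. Let $\sigma_1$ be the interpolant of $t^2/2$ on $[-1,1]$ with the same mesh. Both are convex and have error at most $h^4/8$. Therefore
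$$P_c(x)=a_0+a\cdot y+\sum_l\sigma_1\big((By)_l\big)+\sum_i\sigma_2(y_i)$$
is convex on the cell and satisfies (B.1).

The network $H$ of Lemma B.1 is within $\kappa\le\tau$ of $G$ and is locally a maximum of convex functions. A locally convex function on a convex set is convex, which proves (b).

**Step 4: size estimate.** Each of the $d+1$ branches uses $O(d^2)$ evaluations of $E$, each with $n$ copies of $g$. We have $\log|\Gamma'|=O(d\log(dR/h))$. Thus $n$ and the sizes of all remaining parts are polynomial in $d,\omega,1/h,\log R$. ∎

### B.3 Proof of Theorem 3.3

Set $r=2C_0\varepsilon d^{\gamma-1/p}/\delta$. We prove the error bound $3\varepsilon+16rd^{1/p}$, which has the stated form.

If $r>1/8$, take $\widehat f(x)=g(0)+Mx$ for any $M\in K$. Its error is at most $\varepsilon+2d^{1/p}$, which suffices. From now on let $r\le1/8$, and put $\theta=1-4r\in[1/2,1]$ and $R=\theta/r$.

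**Step 1: construction.** The map $y\mapsto r(y+2\cdot\mathbf 1)$ takes $[-2,R+2]^d$ onto $D$. Define
$$\tilde f(y)=\frac{f(r(y+2\cdot\mathbf 1))-g(0)}r,\qquad\tilde g(y)=\frac{g(r(y+2\cdot\mathbf 1))-g(0)}r .$$
Then $\nabla\tilde f\in K$ a.e. and $\|\tilde g-\tilde f\|_p\le\varepsilon/r\le d/2$. So each component of $\tilde g$ satisfies the hypothesis of Theorem 3.2 with $\omega=3d$.

Apply part (a) to each component with $\tau=\min\{1,\delta\}/(2k)$. Call the resulting map $H$, and set
$$\widehat f(x)=g(0)+H(Rx)/R .$$

**Step 2: derivative and error estimates.** Since $K$ is closed and convex, $\nabla(\tilde f*\varphi)\in K$. Lemma A.1 and $\|v\|_2\le d^{\gamma-1/p}\|v\|_p$ give
$$\big\|\partial_v\big((\tilde g-\tilde f)*\varphi\big)\big\|_p\le\frac{C_0\varepsilon}r\|v\|_2\le\frac\delta2\|v\|_p .$$
Also $\|\nabla H-\nabla(\tilde g*\varphi)\|\le k\tau\le\delta/2$ a.e. Since $\nabla\widehat f(x)=\nabla H(Rx)$, the derivative claim follows.

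On $[0,R]^d$ we have $\|H-\tilde f\|_p\le k\tau+\varepsilon/r+d^{1/p}$. After division by $R\ge1/(2r)$, this is at most $2\varepsilon+4rd^{1/p}$. Moreover,
$$\frac{\tilde f(Rx)}R=\frac{f(\theta x+2r\mathbf 1)-g(0)}\theta$$
differs from $f(x)-g(0)$ by at most
$$\frac{2rd^{1/p}}\theta+\Big(\frac1\theta-1\Big)(d^{1/p}+\varepsilon)\le12rd^{1/p}+\varepsilon .$$
Adding the two bounds gives the error estimate.

**Step 3: size estimate.** Use Theorem 3.2 with $\log R\le\log(d/\varepsilon)$. ∎

### B.4 Proof of Theorem 3.4

Set $r=(\varepsilon\sqrt d)^{1/3}$. If $r>1/8$, the constant $g(0)$ has error at most $\varepsilon+8r\sqrt d$, which suffices.

Otherwise let $R=(1-4r)/r$ and
$$\tilde g(y)=\frac{g(r(y+2\cdot\mathbf 1))}{C_0\varepsilon}.$$
On $[-2,R+2]^d$, this network is within $1/C_0$ of a convex function. Lemma A.1 therefore gives $\nabla^2(\tilde g*\varphi)\succeq-I$ on $[-1,R+1]^d$.

Apply Theorem 3.2(b) with $\tau=1$ and $\omega=2+2\sqrt d/\varepsilon$, and put $\widehat f(x)=C_0\varepsilon H(Rx)$. This network is convex on $D$ and has the stated size.

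Mollification and the change of variables together move the argument of $f$ by at most $3r\sqrt d$. Hence
$$\sup_D|\widehat f-f|\le C_0\varepsilon(1+dR^2)+\varepsilon+3r\sqrt d\le C\Big(\frac{\varepsilon d}{r^2}+r\sqrt d\Big)=2Cd^{2/3}\varepsilon^{1/3}.\qquad∎$$

### B.5 Proof of Theorem 3.6

Here constants and polynomials may depend on $\alpha$, and $d$ is large. Fix an integer $s\ge4$ with
$$\gamma(s-2)-1>(\gamma-\alpha)(s+1).$$
Let $n=\lfloor(d/2^{s+3})^{1/(s(s+1))}\rfloor$ be the security parameter. Choose a prime $q\in[n^s,2n^s]$ and a power of two $N\in[q^{s+1},2q^{s+1})$, so that $N<d$. Put
$$m=n^{s-2},\qquad\Delta=8\lceil\Lambda_d\rceil q,\qquad J=64\lceil A_d\rceil,\qquad\rho=J\Delta .$$
Since $\rho=O(d^{\gamma-\alpha}n^s)$, the choice of $s$ ensures
$$\big(2(\rho+q)\big)^{1/\gamma}<m^s.\tag{B.3}$$

**Step 1: a decodable family of sets.** This step follows [29, 30]. Identify $\mathbb F_q^{s+1}$ with a subset of $\{1,\dots,N\}$, and fix an irreducible $e\in\mathbb F_q[t]$ of degree $n$. For $\xi\in\{0,1\}^n$, let $P_\xi=\sum_l\xi_lt^{l-1}$ and $P_{\xi,i}=P_\xi^{m^i}\bmod e$. Define the $q$-element set
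$$T(\xi)=\big\{(t,P_{\xi,0}(t),\dots,P_{\xi,s-1}(t)):t\in\mathbb F_q\big\}.$$

*Given a set $I$ with $|I|<m^s$, one can compute in polynomial time a list containing every $\xi$ with $|T(\xi)\cap I|\ge q/2$.*

Indeed, linear algebra gives a nonzero $\Psi\in\mathbb F_q[Y_0,\dots,Y_{s-1}]$, of degree less than $m$ in each variable, that vanishes at the last $s$ coordinates of every point of $I\cap\mathbb F_q^{s+1}$. For $\xi$ as above, the polynomial $\Psi(P_{\xi,0},\dots,P_{\xi,s-1})$ has at least $q/2$ roots and degree less than $smn<q/2$. It is therefore zero.

It follows that $P_\xi$ is a root, in the field $\mathbb F_q[t]/(e)$, of
$$\Psi\big(Z,Z^m,\dots,Z^{m^{s-1}}\big).$$
This polynomial is nonzero, because distinct monomials of $\Psi$ give distinct powers of $Z$. Its degree is less than $m^s$. Berlekamp's algorithm [33] finds its roots deterministically in time $\mathrm{poly}(m^s,n,q)$.

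**Step 2: bumps with two centers.** Let $M$ be the $N\times N$ identity if $p\in\{1,2\}$, and the $\pm1$ Walsh–Hadamard matrix if $p=\infty$. Set
$$u(\xi)=M\mathbf 1_{T(\xi)},\qquad I(z)=\{i:|(M^{-1}z)_i|\ge1/2\}.$$
For $p=\infty$ we have $\|M^{-1}z\|_2=\|z\|_2/\sqrt N\le\|z\|_\infty$. In all three cases,
$$\|u(\xi)\|_p\le q,\qquad|I(z)|\le(2\|z\|_p)^{1/\gamma},\qquad T(\xi)\subseteq I(z)\cup I(z-u(\xi)).\tag{B.4}$$
The inclusion holds because $M^{-1}z$ and $M^{-1}(z-u(\xi))$ differ by $1$ at each index in $T(\xi)$.

For $0\le j\le J$, define the $1$-Lipschitz bump
$$\psi_j(z)=\min\{j\Delta,\ (\rho-\|z\|_p)_+\}.$$
For $j<J$ and $x\in\mathbb Z^N$, define its two-center version
$$\Theta_{j,x,\xi}(y)=\begin{cases}\psi_{j+1}(y-x-u(\xi))&\text{if }|T(\xi)\cap I(y-x)|\ge q/2,\\ \psi_j(y-x)&\text{otherwise.}\end{cases}$$

Let $\mathcal B=[0,2^{n+1}]^N$ and $\nu=2^{-\lceil\log_2d\rceil}$. For $x\in\mathbb Z^N\cap\mathcal B$ and $v\in\{0,1\}^{2n}$, we define three circuits with input $y\in\nu\mathbb Z^N\cap\mathcal B$. All are padded to one polynomial size.

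- $\Pi_{j,x}$ outputs $\lfloor\psi_j(y-x)\rfloor$.
- $U_{j,x,v}$, for $j<J$, outputs $0$ if $\|y-x\|_p\ge\rho+q$. Otherwise it runs Step 1 on $I(y-x)$, as permitted by (B.3) and (B.4). If the list contains a $\xi$ with $\mathsf{Gen}(\xi)=v$, it outputs $\lfloor\Theta_{j,x,\xi}(y)\rfloor$. If not, it outputs $\lfloor\psi_j(y-x)\rfloor$.
- $V_{j,x,v}$, for $j>0$, does the same, except that on finding $\xi$ it outputs $\lfloor\Theta_{j-1,\,x-u(\xi),\,\xi}(y)\rfloor$.

Each circuit is within $\Delta+q+1\le2\Delta$ of $\psi_j(\cdot-x)$. Writing $\equiv$ for equality as functions, we have
$$U_{j,x,v}\equiv\Pi_{j,x}\quad\text{and}\quad V_{j,x,v}\equiv\Pi_{j,x}\qquad\text{if $v$ is not in the range of }\mathsf{Gen},\tag{B.5}$$
$$U_{j,x,\mathsf{Gen}(\xi)}\equiv\lfloor\Theta_{j,x,\xi}\rfloor\equiv V_{j+1,\,x+u(\xi),\,\mathsf{Gen}(\xi)}.\tag{B.6}$$

Identity (B.5) is immediate. For (B.6), note that $\Theta_{j,x,\xi}$ vanishes at distance at least $\rho+q$ from either center. Since $\mathsf{Gen}$ is injective, the only seed that can pass the test is $\xi$. If it is found, the output is correct by definition.

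If $U$ does not find $\xi$, then $|T(\xi)\cap I(y-x)|<q/2$. So $\Theta$ takes its second branch, which agrees with the output of $U$. If $V$ does not find $\xi$, then $|T(\xi)\cap I(y-x-u(\xi))|<q/2$. By (B.4), $\Theta$ then takes its first branch, which agrees with the output of $V$.

**Step 3: verifiable labels.** Call a pair of these circuits *admissible* if, up to order, it has one of the forms
$$(C,C),\qquad(\Pi_{j,x},U_{j,x,v}),\qquad(\Pi_{j,x},V_{j,x,v}),\qquad(U_{j,x,\mathsf{Gen}(\xi)},V_{j+1,x+u(\xi),\mathsf{Gen}(\xi)}).$$
The two members of an admissible pair are within $2\Delta$ of a common function $\psi_j(\cdot-x)$.

A *label* consists of three circuits and an accepted proof of the statement "two of these three are obfuscations of the members of an admissible pair". This is an NP statement: a witness lists the two positions, the parameters of the pair, and the coins of the obfuscator. We encode labels as integers $\lambda\in[0,2^\ell)$, where $\ell=\mathrm{poly}(d)$ is large enough for all honestly generated ones.

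By soundness, for every label $\lambda$ we can fix a function $f_\lambda$ of the form $\psi_j(\cdot-x)$ such that
$$\big|\text{median of the three circuit outputs at }y-f_\lambda(y)\big|\le2\Delta\qquad\text{for all }y\in\nu\mathbb Z^N\cap\mathcal B.\tag{B.7}$$

Let $\mathsf{Lab}(C)$ consist of three independent obfuscations of $C$ and a proof made from the first two. It can be sampled efficiently from the parameters of $C$.

*If $(C,C')$ is admissible and $C\equiv C'$, then $\mathsf{Lab}(C)$ and $\mathsf{Lab}(C')$ are indistinguishable.* To prove this, use the following hybrids, where subscripts indicate the positions used as the witness:
$$CCC_{12}\to CCC'_{12}\to CCC'_{13}\to CC'C'_{13}\to CC'C'_{23}\to C'C'C'_{23}\to C'C'C'_{12}.$$
Each step changes either only the witness, or only an obfuscation whose coins the witness does not use. Assumption 3.5 applies to each step. Since distinguishers are nonuniform, the conclusion holds uniformly in the parameters of $C$ and $C'$, even when these are given to the distinguisher.

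**Step 4: the target and its unconstrained approximation.** Let $R=3\rho2^\ell+2^{n+1}$. Write the first $N+1$ coordinates of a point of $[0,R]^d$ as $(a,y)$, and ignore the others. With $\pi$ denoting coordinatewise clipping to $\mathcal B$, define
$$F(a,y)=\max_{\lambda\text{ a label}}\ \min\big\{f_\lambda(\pi y),\ (\rho-|a-3\rho\lambda|)_+\big\}.$$
This function is $1$-Lipschitz and takes values in $[0,\rho]$. It satisfies $F(3\rho\lambda,y)=f_\lambda(y)$ for $y\in\mathcal B$.

Only the integer nearest to $a/(3\rho)$ can contribute a nonzero term. A circuit can check whether that integer is a label and, if so, evaluate the median. By (B.7), a circuit of polynomial size therefore computes $F$ within $2\Delta$ on $\nu\mathbb Z^d\cap[0,R]^d$.

Lemma B.2 gives a network of polynomial size with error at most $8\Delta$. Claim 1 follows with
$$f_d(x)=F(Rx)/R,\qquad\varepsilon_d=8\Delta/R .$$

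**Step 5: the lower bound.** Suppose that claim 2 fails. After rescaling, for infinitely many $d$ there is a $\Lambda_d$-Lipschitz network $H$ of polynomial size with
$$|H-F|\le8A_d\Delta\le\rho/8\qquad\text{on }[0,R]^d .$$
Clipping its output to $[0,\rho]$ preserves these properties. Set the ignored coordinates to zero. By (N5), a circuit of polynomial size computes a number $\widehat H(\lambda,x)\in[0,\rho]$ within $1/4$ of $H(3\rho\lambda,x)$, for integer $x\in\mathcal B$.

Let $X$ be uniform on $\{q,\dots,q+2^n-1\}^N$, and put
$$\mu_j=\mathbb E\,\widehat H\big(\mathsf{Lab}(\Pi_{j,X}),X\big).$$
For these labels, the median at $X$ equals $j\Delta$. By (B.7), $|\mu_j-j\Delta|\le2\Delta+\rho/8+1/4$. Since $\Delta\le\rho/64$,
$$\mu_J-\mu_0\ge\rho-4\Delta-\rho/4-1/2>\rho/2.\tag{B.8}$$

Now fix $j<J$. Let $\xi$ and $v$ be uniform, with $X,\xi,v$ independent, and put $X'=X+u(\xi)$, which lies in $\mathcal B$. Write $\approx$ for indistinguishability.

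The string $v$ lies in the range of $\mathsf{Gen}$ with probability $2^{-n}$. By (B.5) and Step 3, and then by the security of $\mathsf{Gen}$,
$$\big(\mathsf{Lab}(\Pi_{j,X}),X\big)\approx\big(\mathsf{Lab}(U_{j,X,v}),X\big)\approx\big(\mathsf{Lab}(U_{j,X,\mathsf{Gen}(\xi)}),X\big).$$

Keep the last label and move the evaluation point from $X$ to $X'$. By (B.4), this changes $\widehat H$ by at most $\Lambda_dq+1/2$. Next,
$$\begin{aligned}\big(\mathsf{Lab}(U_{j,X,\mathsf{Gen}(\xi)}),X'\big)&\approx\big(\mathsf{Lab}(V_{j+1,X',\mathsf{Gen}(\xi)}),X'\big)\\&\approx\big(\mathsf{Lab}(V_{j+1,X,\mathsf{Gen}(\xi)}),X\big)\\&\approx\big(\mathsf{Lab}(V_{j+1,X,v}),X\big)\\&\approx\big(\mathsf{Lab}(\Pi_{j+1,X}),X\big).\end{aligned}$$
The first line uses (B.6) and Step 3. The second holds because $(X',\xi)$ and $(X,\xi)$ are within total variation distance $Nq2^{-n}$. The third uses the security of $\mathsf{Gen}$. The fourth uses (B.5) and Step 3.

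The statistic $\widehat H$ is efficiently computable and bounded by $\rho=\mathrm{poly}(n)$. Each $\approx$ therefore changes its expectation by $o(1)$, uniformly in $j$. For large $d$,
$$\mu_{j+1}-\mu_j\le\Lambda_dq+1\le\Delta/4 .$$
Summing over $j$ gives $\mu_J-\mu_0\le\rho/4$, which contradicts (B.8). ∎
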